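# The Limits of Median Learning with Correntropy Based Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correntropy based regression approaches the conditional mean when its scale parameter diverges and the conditional mode when that parameter vanishes. Its guarantees for the conditional median have required symmetric noise. Feng (2021) asked how far the noise restriction can be relaxed and which scale should then be used. We answer both questions for unimodal noise independent of the input. First, every such noise, however skewed or heavy-tailed, has a fixed scale at which the method targets the median exactly. At that scale the squared error is of order $n^{-2/(2+q)}$, where $0<q<2$ is the capacity exponent. Second, we prove that no choice of scale attains this rate uniformly, even for bounded noise with bounded density, and even if the scale depends on the sample and on the truth. The worst-case rate is $\big(n(\log n)^{(1-q)/2}\big)^{-2/(4+q)}$ for $q<1$ and $n^{-2/(3+2q)}$ for $q\ge1$. Third, a data-driven scale attains this rate up to a constant factor. Median regression therefore has a saturation effect of its own: as $q\to0$, the best exponent for correntropy tends to $1/2$, while that of least absolute deviations tends to $1$.

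## 1. Introduction and Preliminaries

We study the regression model
$$Y=f^\star(X)+\varepsilon ,$$
where $X$ has law $\rho_X$ on a compact set $\mathcal X\subset\mathbb R^d$ and the noise has conditional median zero. The goal is to learn the conditional median $f^\star$ from independent observations $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$. We write $\|\cdot\|$ for the norm of $L^2_{\rho_X}$, and $P$ and $P_n$ for population and sample averages. The signs $\lesssim$ and $\asymp$ hide constant factors.

### 1.1 MCCR and the Median Problem

Put $k_\sigma(u)=e^{-u^2/\sigma^2}$. Maximum correntropy criterion based regression (MCCR) [3, 10] over a hypothesis space $\mathcal H$ is the estimator
$$f_{\mathbf z,\sigma}\in\arg\max_{f\in\mathcal H}\frac1n\sum_{i=1}^n k_\sigma\big(y_i-f(x_i)\big).$$
If there are several maximizers, our results apply to each of them.

MCCR learns the mean as $\sigma\to\infty$ [3] and the mode as $\sigma\to0$ [4]. Feng [6] proposes it as a unified approach to the mean, the mode and the median. The median part, Section 3.3 of that paper, concerns independent symmetric stable noise. It rests on Feng and Ying [5], who prove the rate $n^{-2/(2+q)}$ for mixtures of symmetric stable laws, under an empirical covering condition weaker than the one used here. In the location model, Chacón and Fernández Serrano [1] show that every scale targets the center of a symmetric unimodal density. Freedman and Diaconis [7] showed that nonconvex M-estimators can be inconsistent under symmetric multimodal noise.

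The positive results above all identify the median through symmetry. The concluding section of [6] asks whether the restriction on the noise can be weakened, and how $\sigma$ should be chosen.

### 1.2 New Findings of This Study

We show that symmetry is unnecessary for learning the median, and we determine exactly what its absence costs in the worst case. For unimodal noise independent of $X$, the rates for the squared error are as follows.

| Estimator | $0<q<1$ | $1\le q<2$ |
|---|---|---|
| MCCR at a suitable fixed scale, each fixed noise | $n^{-2/(2+q)}$ | $n^{-2/(2+q)}$ |
| MCCR at its best scale, worst case | $\big(n(\log n)^{(1-q)/2}\big)^{-2/(4+q)}$ | $n^{-2/(3+2q)}$ |
| Least absolute deviations, worst case | $n^{-2/(2+q)}$ | $n^{-2/(2+q)}$ |

The worst case is taken over hypothesis spaces and over noise with a bounded density and a bounded first moment. The middle row is our main result, and it is sharp up to constants. The loss also occurs on standard spaces. On the Lipschitz ball, for example, optimally tuned MCCR has worst-case rate $n^{-2/5}$ up to logarithms, while the minimax rate is $n^{-2/3}$.

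Two classical facts lie behind the first row. The absolute value is a mixture of correntropy losses (Schoenberg [11]), and Gaussian smoothing preserves unimodality (Ibragimov [9]). The upper bound in the middle row needs a further inequality, which compares the curvature at one scale with the bias accumulated over all smaller scales. Our lower bounds exhibit a competitor whose empirical criterion beats that of the truth. Han and Wellner [8] and Fan, Gu and Zhou [2] prove lower bounds of this kind for mean regression with heavy tails. Here the noise is bounded, and the difficulty comes from a nearly flat density.

Section 2 constructs the scale for the median. Section 3 gives the lower bounds and the matching upper bound, and Section 4 lists what remains open. The longer proofs are in the appendix.

## 2. MCCR: An Exact Scale for the Median

**Assumption 1.** The noise is independent of $X$, and $\mathbb P(\varepsilon<0)=1/2$. It has a density $p$ that is nondecreasing on $(-\infty,u_0)$ and nonincreasing on $(u_0,\infty)$ for some $u_0$.

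**Assumption 2.** The space $\mathcal H$ is a compact subset of the unit ball of $C(\mathcal X)$ and contains $f^\star$. For some $K>0$ and $0<q<2$, its sup-norm covering numbers satisfy $\log\mathcal N(\mathcal H,\eta)\le K\eta^{-q}$ for all $\eta>0$.

The covering condition is that of [6], and the unit bound is a normalization. Define
$$G_\sigma(t)=\mathbb E\,k_\sigma(\varepsilon-t),\qquad g(\sigma)=G_\sigma'(0)=\frac{2}{\sigma^2}\,\mathbb E\big[\varepsilon\,k_\sigma(\varepsilon)\big].$$
We call $\sigma\in(0,\infty)$ an *exact scale* if $g(\sigma)=0$.

**Theorem 1.** *Under Assumption 1, $\int_0^\infty g(\sigma)\,d\sigma=0$, and an exact scale exists. For every exact scale $\sigma$, the number $b(\sigma)>0$ defined in (4) satisfies*
$$G_\sigma(0)-G_\sigma(t)\ge e^{-2}\,b(\sigma)\min\{t^2/\sigma^2,1\}\quad\text{for all }t\in\mathbb R,\tag{1}$$
$$\Big|\int_0^\sigma g(\tau)\,d\tau\Big|\le 8\,b(\sigma).\tag{2}$$

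*Proof.* For $u\ne0$, the substitution $v=|u|/\sigma$ gives
$$\int_0^\infty 2u\sigma^{-2}k_\sigma(u)\,d\sigma=\sqrt\pi\,\operatorname{sign}(u).$$
By Fubini's theorem, $g$ is integrable and $\int_0^\infty g=\sqrt\pi\,\mathbb E\operatorname{sign}(\varepsilon)=0$. Since $g$ is continuous, it has a zero.

Fix an exact scale and write $k=k_\sigma$, so that $\int k'p=0$. Set
$$W(u)=k(u)p(u)+\int_u^\infty k'p=k(u)p(u)-\int_{-\infty}^u k'p .$$
The first formula for $u\ge0$ and the second for $u<0$ show that $W\le kp$. At continuity points of $p$, integration by parts gives
$$W(u)=\int_{(u,\infty)}k\,|dp|\quad(u>u_0),\qquad W(u)=\int_{(-\infty,u)}k\,|dp|\quad(u<u_0).\tag{3}$$
So, almost everywhere, $W\ge0$, with $W>0$ where $p>0$. We define
$$b(\sigma)=\int\frac{W(u)}{(1+|u|/\sigma)^2}\,du>0.\tag{4}$$

Let $\varphi$ be locally absolutely continuous, with a derivative of at most exponential growth. Fubini's theorem on each half-line gives $\int\varphi'(W-kp)=\int(\varphi-\varphi(0))k'p=\int\varphi k'p$. Hence
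$$\mathbb E\,(\varphi k)'(\varepsilon)=\int\varphi'(u)W(u)\,du.\tag{5}$$

Take $\varphi(u)=k(u-t)/k(u)$ in (5). This yields
$$-G_\sigma'(t)=\frac{2t}{\sigma^2}\int e^{(2ut-t^2)/\sigma^2}W(u)\,du,$$
and therefore
$$G_\sigma(0)-G_\sigma(t)=\int W(u)\int_0^{t/\sigma}2v\,e^{2vu/\sigma-v^2}\,dv\,du .$$
Keep only the range $|v|\le\min\{|t|/\sigma,1\}/(1+|u|/\sigma)$, on which the exponent is at least $-2$. This proves (1).

Next take $\varphi(u)=k(u)^{-1}\int_0^\sigma k_\tau(u)\,d\tau$. The left side of (5) becomes $-\int_0^\sigma g$. The substitution $y=\sigma^2/\tau^2-1$ gives $\varphi(u)=\sigma R(u/\sigma)$, where
$$R(w)=\frac12\int_0^\infty e^{-w^2y}(1+y)^{-3/2}\,dy .$$
Since $y(1+y)^{-3/2}\le\min\{y^{-1/2},y\}$, we have for $w\ne0$
$$|R'(w)|\le\min\{\sqrt\pi,|w|^{-3}\}\le 8(1+|w|)^{-2}.$$
This proves (2). ∎

By (1), the median is the unique global maximizer of the population correntropy at an exact scale. A standard deviation bound, given in Appendix A, turns this into a rate.

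**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\sigma$ be an exact scale. For $0<\delta<1$, with probability at least $1-\delta$,*
$$\|f_{\mathbf z,\sigma}-f^\star\|^2\le C\log(2/\delta)\,n^{-2/(2+q)},$$
*where $C$ depends only on $p,\sigma,K,q$.*

Neither moments nor a bounded density are required. After centering at the median, the theorem covers exponential, gamma, log-normal and Pareto noise. The next result shows that neither unimodality nor independence can simply be dropped.

**Proposition 3.** *(i) There is a bounded density with two modes and unique median $0$ such that $0$ maximizes $G_\sigma$ for no $\sigma>0$.*

*(ii) Let $\varepsilon=v(X)\kappa$, where $\kappa$ is independent of $X$ and $v(X)>0$ has a nonatomic law. If $f^\star$ maximizes $\mathbb E\,k_\sigma(Y-f(X))$ over $C(\mathcal X)$ for some $\sigma>0$, then $\kappa$ is symmetric.*

*Proof.* (i) With $a=1/20$, let
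$$p(u)=\tfrac13(1+|u|)\mathbf 1_{\{|u|\le1\}}-\tfrac a{20}\sin(2\pi u/a)\mathbf 1_{\{|u|\le a\}} .$$
This density has median $0$. It decreases on $(-1,0)$ and increases on $(0,1)$, because $\pi/10<1/3$.

If $\sigma\ge\sqrt2a$, then $uk_\sigma(u)$ increases on $[0,a]$, so
$$g(\sigma)=-\frac{a}{5\sigma^2}\int_0^a uk_\sigma(u)\sin(2\pi u/a)\,du>0 .$$
If $\sigma<\sqrt2a$, then
$$G_\sigma(0)\le\tfrac13(\sqrt\pi\sigma+\sigma^2)<\tfrac12\int_{-0.45}^{0.45}k_\sigma\le G_\sigma(1/2).$$

(ii) The first-order condition says that $\lambda\mapsto\mathbb E[\kappa e^{-\lambda\kappa^2}]$ vanishes at $v(x)^2/\sigma^2$ for almost every $x$. This function is analytic on $(0,\infty)$ and has uncountably many zeros, so it vanishes identically. By uniqueness of the Laplace transform, $\kappa$ and $-\kappa$ have the same law. ∎

Part (ii) applies to the skewed noise of Case I in the experiments of [6]. No fixed scale targets the conditional median there.

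## 3. MCCR: The Worst-Case Rate in Median Regression

The constant in Theorem 2 depends on the noise. We now ask what can be guaranteed uniformly under the following condition.

**Assumption 3.** The noise satisfies $p\le B$ and $\mathbb E|\varepsilon|\le A$.

A bounded density is also assumed in [6], and the moment bound is weaker than the $(1+\epsilon)$-moment condition used there. Under Assumptions 1–3, least absolute deviations over $\mathcal H$ attains $n^{-2/(2+q)}$ uniformly, a standard fact that also follows from Appendix B. No estimator does better in general [12]. For MCCR the correct rate is
$$r_n=\begin{cases}\big(n(\log n)^{(1-q)/2}\big)^{-2/(4+q)},&0<q<1,\\[2pt] n^{-2/(3+2q)},&1\le q<2.\end{cases}$$

### 3.1 Learning with MCCR at an Oracle Scale

In the next two theorems, the infimum over $\sigma$ lies inside the probability. They therefore apply to every tuning rule, including one that sees both the sample and $f^\star$.

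**Theorem 4.** *Let $0<q<2$. There are a constant $c>0$ and, for each large $n$, a hypothesis space and a distribution satisfying Assumptions 1–3 with $A=1$, $B=3$ and $K=2+4/q$, such that*
$$\mathbb P\Big(\inf_{\sigma>0}\|f_{\mathbf z,\sigma}-f^\star\|^2\ge c\,r_n\Big)\longrightarrow1 .$$

The space in Theorem 4 is built for the purpose and varies with $n$. A polynomial loss also occurs on a fixed convex space. For $\alpha>1/2$ and $\ell=\lceil\alpha\rceil-1$, let $\mathcal C^\alpha$ consist of the functions $f:[0,1]\to[-1,1]$ with
$$|f^{(\ell)}(x)-f^{(\ell)}(y)|\le|x-y|^{\alpha-\ell}.$$
It satisfies the covering condition with $q=1/\alpha$ [13, Theorem 2.7.1].

**Theorem 5.** *Let $\mathcal H=\mathcal C^\alpha$, $q=1/\alpha$ and $f^\star=0$, and let $X$ be uniform on $[0,1]$. There are constants $B,C$ depending only on $\alpha$ and, for each large $n$, a noise law satisfying Assumptions 1 and 3 with $A=1$, such that*
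$$\mathbb P\Big(\inf_{\sigma>0}\|f_{\mathbf z,\sigma}-f^\star\|^2\ge n^{-2/(4+q)}(\log n)^{-C}\Big)\longrightarrow1 .$$

In both theorems the noise varies with $n$, as Theorem 2 shows it must. It is a uniform law plus a small skewed bump near the median. Scales below the width of the bump pull the estimator to the left, and scales well above that width pull it to the right. The exact scales lie in between. At those scales the uniform part contributes variance but almost no curvature, so the estimator fits the noise. The proofs are in Appendices C–E.

### 3.2 Learning with MCCR at a Data-Driven Scale

Inequality (2) shows that nothing worse can happen: either some large scale has small bias, or some exact scale has substantial curvature.

**Lemma 6.** *Let Assumptions 1 and 3 hold. Put $S=4A+8$ and let $0<\beta\le1/(2S)$. There is a scale $\sigma$ with one of the following properties:*

*(a) $S\le\sigma\le1/\beta$ and $\sigma^2|g(\sigma)|\le4S^2\beta$;*

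*(b) $\sigma<S$, $\sigma$ is exact, and $b(\sigma)\ge\beta$.*

*Proof.* If $|g|\le\beta$ somewhere on $[S,2S]$, then (a) holds. Otherwise let $(\sigma_-,\sigma_+)$ be the maximal interval containing $[S,2S]$ on which $g$ has no zero. We use $\int_0^\infty g=0$, inequality (2), and the bound $|g(\tau)|\le2A/\tau^2$. With the conventions $b(0)=0$ and $1/\infty=0$, they give
$$(4A+8)\beta\le\Big|\int_{\sigma_-}^{\sigma_+}g\Big|\le\Big|\int_0^{\sigma_-}g\Big|+\Big|\int_{\sigma_+}^\infty g\Big|\le8b(\sigma_-)+\frac{2A}{\sigma_+}.$$
If $b(\sigma_-)\ge\beta$, then $\sigma_-$ satisfies (b). If not, then $\sigma_+<1/\beta$ and $g(\sigma_+)=0$, so $\sigma_+$ satisfies (a). ∎

To select a scale from the data, choose any $\hat\sigma$ with
$$\frac1n\sum_{i=1}^n|y_i-f_{\mathbf z,\hat\sigma}(x_i)|\le\inf_{\sigma>0}\frac1n\sum_{i=1}^n|y_i-f_{\mathbf z,\sigma}(x_i)|+\frac1n.\tag{6}$$
This rule needs neither sample splitting nor knowledge of $A,B,K,q$.

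**Theorem 7.** *Under Assumptions 1–3, for $n\ge3$ and $0<\delta<1$, with probability at least $1-\delta$,*
$$\|f_{\mathbf z,\hat\sigma}-f^\star\|^2\le C\log(2/\delta)\,r_n,$$
*where $C$ depends only on $A,B,K,q$.*

The proof is in Appendix B. Now fix $A\ge1$, $B\ge3$ and $K\ge2+4/q$. Taking suprema over all problems that satisfy Assumptions 1–3, Theorems 4 and 7 give
$$\sup\ \mathbb E\inf_{\sigma>0}\|f_{\mathbf z,\sigma}-f^\star\|^2\ \asymp\ \sup\ \mathbb E\|f_{\mathbf z,\hat\sigma}-f^\star\|^2\ \asymp\ r_n .$$
For $\alpha\ge1$, Theorems 5 and 7 also determine the worst-case rate on $\mathcal C^\alpha$. It is $n^{-2\alpha/(4\alpha+1)}$ up to logarithms, against the minimax rate $n^{-2\alpha/(2\alpha+1)}$.

## 4. Conclusion and Future Work

The median guarantee in [6] extends from symmetric stable noise to every unimodal noise independent of the input. Its fast rate extends to each such noise separately, but not uniformly. The best uniform rate over all tuning rules is $r_n$, and rule (6) attains it.

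Several questions remain. For the particular spaces $\mathcal C^\alpha$ with $1/2<\alpha<1$, Theorems 5 and 7 leave a gap. We have not treated $q\ge2$, or the cost of computing the global maximizers in (6). Finally, Proposition 3 suggests studying a scale that varies with $x$ when the noise is both skewed and heteroscedastic.

## Appendix

### A. A deviation bound and the proof of Theorem 2

The following lemma is a standard chaining estimate. We prove it in order to track the dependence on the Lipschitz constant. Write $N=n/\log(2/\delta)$ and $\Delta=f-f^\star$.

**Lemma 8.** *Let Assumptions 1 and 2 hold. Let $\phi$ be $\Lambda$-Lipschitz with $\sup_{|t|\le3}\mathbb E|\phi'(\varepsilon-t)|\le D$. Put $\xi_f=\phi(Y-f(X))-\phi(\varepsilon)$, and suppose that $|\xi_f|\le U$ for all $f\in\mathcal H$. Fix $\eta$ with $(\Lambda/N)^{1/q}\le\eta\le1$. With probability at least $1-\delta$, all $f\in\mathcal H$ satisfy*
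$$|(P_n-P)\xi_f|\lesssim\sqrt{\frac{\eta^{-q}P\xi_f^2}{N}}+\frac{U\eta^{-q}}N+\eta^{1-q/2}\sqrt{\frac\Lambda N}.\tag{7}$$
*In particular, if $\Lambda\le N$, then with probability at least $1-\delta$ all $f\in\mathcal H$ satisfy*
$$|(P_n-P)\xi_f|\lesssim\eta\|\Delta\|+\eta^2,\qquad\eta=(\Lambda/N)^{1/(2+q)}.\tag{8}$$
*The constants depend only on $D,K,q$.*

*Proof.* Put $\eta_j=2^{-j}\eta$ and $\eta_*=(\Lambda/N)^{1/q}$, and let $J$ be the last index with $\eta_J\ge\eta_*$. Let $f_j$ be a nearest point to $f$ in a minimal $\eta_j$-net of $\mathcal H$.

Consider any family of at most $\exp(2K\eta_j^{-q})$ bounded variables $\zeta$. By Bernstein's inequality and a union bound, with probability at least $1-2^{-j-2}\delta$ all of them satisfy
$$|(P_n-P)\zeta|\lesssim\sqrt{\eta_j^{-q}P\zeta^2/N}+\|\zeta\|_\infty\,\eta_j^{-q}/N.$$
We apply this to three kinds of variables.

First take the links $\zeta=\xi_{f_j}-\xi_{f_{j-1}}$ for $1\le j\le J$. They satisfy $\|\zeta\|_\infty\le3\Lambda\eta_j$ and $P|\zeta|\le3D\eta_j$, so $P\zeta^2\lesssim\Lambda\eta_j^2$. Since $\Lambda\eta_j^{-q}\le N$, each link contributes $O(\eta_j^{1-q/2}\sqrt{\Lambda/N})$. The sum is of the order of the last term in (7).

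Next take $\zeta=\int_{-\eta_J}^{\eta_J}|\phi'(Y-f_J(X)-v)|\,dv$, which dominates $|\xi_f-\xi_{f_J}|$. The same moment bounds give
$$P_n\zeta+P\zeta\lesssim\eta_*=\eta_*^{1-q/2}\sqrt{\Lambda/N}.$$

Finally take $\zeta=\xi_{f_0}$, for which $P\zeta^2\lesssim P\xi_f^2+\Lambda\eta^2$. Adding the three contributions proves (7).

For (8), use $U\le2\Lambda$ and $P\xi_f^2\le\Lambda D\|\Delta\|^2$. The latter follows by conditioning on $X$. ∎

*Proof of Theorem 2.* Take $\phi=-k_\sigma$ and $\Lambda=D=1/\sigma$. The claim is trivial if $N<\Lambda$, because $\|\Delta\|\le2$. Otherwise let $f=f_{\mathbf z,\sigma}$. Then $P_n\xi_f\le0$, while (1) gives $P\xi_f\gtrsim\|\Delta\|^2$. Now (8) yields $\|\Delta\|^2\lesssim N^{-2/(2+q)}$. ∎

### B. Proof of Theorem 7

Constants in this part depend only on $A,B,K,q$. We may assume that $\delta\le1/2$ and that $N$ exceeds a large constant. Put $\beta=\sqrt{r_N}$. Since $t\mapsto t\,r_t$ is eventually increasing, $\beta^2\le\log(2/\delta)\,r_n$.

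**Step 1: bounds on the density and the curvature.** Let $|t|\le1/(4B)$ with $t\neq u_0$. Each side of $t$ has mass at least $1/4$. By Markov's inequality, each side therefore has mass at least $1/8$ within $[-8A,8A]$. On one of the two sides the density is at most $p(t)$. Thus
$$p(t)\ge1/(128A).\tag{9}$$

At distance $256A$ from $t$, in the direction away from $u_0$, monotonicity forces the density to be at most $1/(256A)$. By (3), $W(t)\gtrsim e^{-C/\sigma^2}$ for almost every such $t$. Together with $W\le Bk_\sigma$, this gives a constant $C_1$ such that every exact scale satisfies
$$e^{-C_1/\sigma^2}\lesssim b(\sigma)\le2B\sigma.\tag{10}$$

Let $\sigma$ be the scale from Lemma 6, and let $f=f_{\mathbf z,\sigma}$. Steps 2 and 3 show that $\|\Delta\|\lesssim\beta$ with probability at least $1-\delta$.

**Step 2: case (a).** The inequality $(4v^2-2)e^{-v^2}\le-2+4|v|$ implies that, for $|t|\le2$,
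$$\sigma^2G_\sigma''(t)\le-2+4(A+2)/\sigma\le-1.$$
Take $\phi=-\sigma^2k_\sigma$, for which $\Lambda=\sigma$ and $D=2A+6$ are admissible. Then $P_n\xi_f\le0$ and
$$P\xi_f\ge\tfrac12\|\Delta\|^2-4S^2\beta\|\Delta\|.$$
In (8) we have $\eta\le(\beta N)^{-1/(2+q)}\le\beta$, because $N\beta^{3+q}\ge1$. Hence $\|\Delta\|\lesssim\beta$.

**Step 3: case (b).** By (10), $\sigma\ge\beta/(2B)$. Put $\theta=\sigma^{1-q}/(N\beta^{4+q})$. We claim that
$$\theta\lesssim\sqrt{\log N},\qquad b(\sigma)\gtrsim(1+\theta)\beta.\tag{11}$$
For $q\ge1$ we have $\theta=(\beta/\sigma)^{q-1}\lesssim1$, and (11) follows. For $q<1$ we have $\theta=(\sigma^2\log N)^{(1-q)/2}\lesssim\sqrt{\log N}$. If $\sigma^2\log N\le10C_1$, then $\theta\lesssim1$ again. Otherwise (10) gives $b(\sigma)\gtrsim N^{-1/10}$, while $\beta\le N^{-1/5}$. So (11) holds in every case.

Take $\phi=-k_\sigma$, with $\Lambda=1/\sigma$, $D=2B$ and $U=1$. Let
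$$\omega^2=\mathbb E\min\{\Delta(X)^2/\sigma^2,1\}.$$
We have $|\xi_f|\le\min\{|\Delta|/\sigma,1\}$, and the mean of $|\xi_f|$ given $X$ is at most $4B\sigma\min\{|\Delta|/\sigma,1\}$. Hence $P\xi_f^2\le4B\sigma\omega^2$.

The choice $\eta=\sigma\beta\le1$ is admissible in (7), since $\Lambda\eta^{-q}/N=\theta\beta^4/\sigma^2\le1$ for large $N$. From (1), (7) and $P_n\xi_f\le0$ we obtain
$$b(\sigma)\,\omega^2\lesssim\sqrt\theta\,\beta^2\omega+\theta\beta^4/\sigma+\sqrt\theta\,\beta^3\lesssim(1+\theta)\beta\,(\beta\omega+\beta^2).$$
By (11), $\omega\lesssim\beta$. Since $|\Delta|\le2\le S$ and $\sigma\le S$, it follows that $\|\Delta\|\le S\omega\lesssim\beta$.

**Step 4: selecting the scale.** The convex function $t\mapsto\mathbb E|\varepsilon-t|$ has derivative $0$ at $0$ and second derivative $2p$. For $\phi=|\cdot|$, (9) and $p\le B$ therefore give $P\xi_f\asymp\|\Delta\|^2$ on $\mathcal H$. Combining this with (6) and (8), we find that with probability at least $1-\delta$,
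$$\|f_{\mathbf z,\hat\sigma}-f^\star\|^2\lesssim\|f_{\mathbf z,\sigma}-f^\star\|^2+N^{-2/(2+q)}.$$
The last term is $O(\beta^2)$. Replacing $\delta$ by $\delta/2$ completes the proof. ∎

Step 4, with $f^\star$ as the comparison function, also gives the rate quoted for least absolute deviations.

### C. The noise used in the lower bounds

From now on $f^\star=0$ and $n$ is large. "W.h.p." means with probability tending to one. Let $\Gamma,L\ge1$ be constants to be chosen. Take either $s=1/(400\sqrt{\log n})$ or, when $q\ge1$, $s=\beta$. Define $\beta$ and $h$ by
$$\Gamma n\beta^{4+q}=s^{1-q},\qquad h=s\beta.\tag{12}$$
In both cases $\beta\le s\le1/(400\sqrt{\log n})$. Both $1/\beta$ and $n\beta^4$ grow at least like a positive power of $n$. In particular, $\sqrt{\log n/n}=o(\beta^2)$.

With $\mu=\beta/(5(1-2\beta))$, let $\varepsilon$ have the law
$$(1-2\beta)\,\mathrm{Unif}\big[\mu-\tfrac12,\mu+\tfrac12\big]+\beta\,\mathrm{Unif}[-2s,8s]+\beta\,\mathrm{Unif}[-s-\beta/L,-s].$$
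The three intervals are nested, so the density is unimodal. Moreover $|\varepsilon|\le1$, $p\le L+2$, and
$$\mathbb P(\varepsilon>0)=(1-2\beta)\big(\tfrac12+\mu\big)+\tfrac45\beta=\tfrac12.$$

Split $G_\sigma=(1-2\beta)G^{(1)}+\beta G^{(2)}+\beta G^{(3)}$ according to the three components. Put
$$\hat G_\sigma(t)=P_nk_\sigma(\varepsilon-t),\qquad T_\sigma(f)=P_n\big[k_\sigma(\varepsilon-f(X))-k_\sigma(\varepsilon)\big].$$
MCCR maximizes $T_\sigma$, and $T_\sigma(f^\star)=0$.

For $\sigma\le100s$ and $|t|\le1/8$, the first component is essentially flat:
$$0\le\sqrt\pi\sigma-G^{(1)}(t)\le\sqrt\pi\sigma e^{-1/(16\sigma^2)}\le2\sigma/n.\tag{13}$$

We shall repeatedly use a *grid argument*. Suppose an estimate for averages of $k_\sigma$ holds at each fixed $\sigma$ in a subinterval of $[1/n,1]$ with probability $1-O(n^{-2})$. Take a union bound over a grid of mesh $1/n$ in $\log\sigma$. Since $0\le\sigma\,\partial_\sigma k_\sigma\le1$, the estimate then holds w.h.p. on the whole subinterval, up to an additive $O(1/n)$.

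**Lemma 9 (large scales).** *W.h.p., $\hat G_\sigma'(t)\ge\beta s/(2\sigma^2)$ for all $\sigma\ge100s$ and $0\le t\le\beta/5$.*

*Proof.* The function $G^{(1)}$ is nondecreasing up to $\mu\ge\beta/5$. Put $\psi(u)=uk_\sigma(u)$, so that $|\psi(u)-u|\le|u|^3/\sigma^2$. The means of the last two components sum to at least $3s/2$, and both components lie within $9s$ of $t$. Hence
$$\sigma^2G_\sigma'(t)\ge2\beta\Big(\frac{3s}2-\frac{2s}5-\frac{2(9s)^3}{(100s)^2}\Big)\ge\beta s.$$
Let $F$ and $F_n$ be the true and empirical distribution functions of the noise. Since $\psi$ is $1$-Lipschitz and $|\varepsilon|\le1$, we have $\sigma^2|\hat G_\sigma'(t)-G_\sigma'(t)|\le4\|F_n-F\|_\infty$ for all $\sigma$ and $t$. By the Dvoretzky–Kiefer–Wolfowitz inequality, this is $o(\beta s)$ w.h.p. ∎

**Lemma 10 (small scales).** *Put $t_0=-s-\beta/(2L)$ and $\lambda=\min\{L\sigma,\beta\}$. For $\sigma\le s$ and $|t|\le s/100$,*
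$$G_\sigma(t_0)-G_\sigma(t)\ge\lambda/5.$$
*Moreover, w.h.p., $\hat G_\sigma-G_\sigma=o(\lambda)$ at the points $0$ and $t_0$, uniformly in $(\log n)^2/n\le\sigma\le s$.*

*Proof.* The last two components satisfy
$$\beta G^{(3)}(t_0)=L\int_{-\beta/(2L)}^{\beta/(2L)}k_\sigma\ge e^{-1/4}\lambda,$$
$$\beta G^{(3)}(t)\le L\int_{0.99s}^{0.99s+\beta/L}k_\sigma\le e^{-0.98}\lambda,\qquad\beta G^{(2)}(t)\le\frac{\sqrt\pi\,\beta\sigma}{10s}\le\frac{\sqrt\pi}{10}\lambda.$$
By (13), the first component changes by $o(\lambda)$. Since $e^{-1/4}-e^{-0.98}-\sqrt\pi/10>0.22$, the first claim follows.

The variable $k_\sigma(\varepsilon-t)\in[0,1]$ has variance $O(\sigma)$. Bernstein's inequality and the grid argument bound the sampling error by $O(\sqrt{\sigma\log n/n}+\log n/n)$. In the stated range this is $o(\lambda)$. ∎

For the intermediate scales, fix $c_0\in(0,1]$ and let $m=\lfloor c_0h^{-q}\rfloor$. By (12),
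$$sm\ge\tfrac12c_0\Gamma n\beta^4,\qquad \frac{hn}m\ge\frac1{\Gamma\beta}.\tag{14}$$
Let $I_1,\dots,I_m\subset\mathcal X$ be disjoint cells of equal probability, with total probability at least $1-\beta^2$. Let $\chi_j:\mathcal X\to[0,1]$ vanish off $I_j$ and equal $1$ on at least half the mass of $I_j$.

**Lemma 11 (intermediate scales).** *Let $f_0$ be a deterministic function that equals a constant $t\in[-h,h]$ on $\bigcup_jI_j$. If $\Gamma$ is large enough in terms of $c_0$, then w.h.p., for all $s\le\sigma\le100s$,*
$$\max_{w\in\{-1,1\}^m}T_\sigma\Big(f_0+h\sum_jw_j\chi_j\Big)\ge\mathbb ET_\sigma(f_0)+4\beta^3.$$

*Proof.* Put $f_\pm=f_0\pm h\sum_j\chi_j$. Maximizing cell by cell, we see that the left side equals
$$\frac{T_\sigma(f_+)+T_\sigma(f_-)}2+\frac1{2n}\sum_{j=1}^m|Z_j|,\tag{15}$$
where
$$Z_j=\sum_{i:\,x_i\in I_j}\big[k_\sigma(\varepsilon_i-t-h\chi_j(x_i))-k_\sigma(\varepsilon_i-t+h\chi_j(x_i))\big].$$

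By (13) and $|k_\sigma''|\le2/s^2$, the first term of (15) has mean at least
$$\mathbb ET_\sigma(f_0)-2\beta h^2/s^2-1/n\ge\mathbb ET_\sigma(f_0)-3\beta^3.$$
Its summands are bounded by $2\beta$ on the cells and by $1$ elsewhere, so their variance is $O(\beta^2)$. Bernstein's inequality and the grid argument bound its deviation by $O(\beta\sqrt{\log n/n})=o(\beta^3)$.

For the second term, condition on the cell containing each $x_i$. By (14) and Chernoff's bound, w.h.p. every cell has at least $n/(2m)$ observations. The $Z_j$ are then independent sums of i.i.d. terms bounded by $2\beta$.

The function $u\mapsto k_\sigma(u-h)-k_\sigma(u+h)$ is odd, and $p\ge1/2$ on $[t-\sigma,t+\sigma]$. Each term therefore has variance at least
$$\frac14\int_{-\sigma}^{\sigma}\big(k_\sigma(u-h)-k_\sigma(u+h)\big)^2du\gtrsim\frac{h^2}{\sigma}\gtrsim\beta^2s,$$
with absolute constants. Thus $V_j=\operatorname{var}Z_j\gtrsim\beta^2sn/m$, and $V_j/\beta^2\to\infty$ by (14). It follows that
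$$\mathbb E(Z_j-\mathbb EZ_j)^4\le3V_j^2+16\beta^2V_j\le4V_j^2,$$
and hence $\mathbb EZ_j^4\le32(\mathbb EZ_j^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(Z_j^2\ge V_j/2)\ge1/128$.

By Hoeffding's inequality, at least $m/256$ of these events occur with probability $1-e^{-cm}$. In that case, by (14),
$$\frac1n\sum_j|Z_j|\gtrsim\beta\sqrt{sm/n}\gtrsim\sqrt{c_0\Gamma}\,\beta^3,$$
again with absolute constants. Since $m$ grows like a power of $n$, the grid argument makes this uniform in $\sigma$. For large $\Gamma$, the second term of (15) thus exceeds $8\beta^3$, which proves the lemma. ∎

### D. Proof of Theorem 4

Take $L=c_0=1$. Let $s=1/(400\sqrt{\log n})$ if $q<1$, and $s=\beta$ if $q\ge1$. By (12), $\beta^2\asymp r_n$.

Let $\mathcal X=\{0,1,\dots,m\}$. Give the point $0$ probability $\beta^2$ and share the rest equally among the other points. Set $I_j=\{j\}$ and $\chi_j=\mathbf 1_{\{j\}}$. Let $\mathcal H$ consist of the three constants $0$, $t_0$ and $\beta/5$, together with the cube
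$$\mathcal Q=\big\{f:\ f(0)=1/8,\ |f(j)|\le h\text{ for }1\le j\le m\big\}.$$
For $\eta\ge1$, one ball covers $\mathcal H$. For $\eta<1$,
$$\log\mathcal N(\mathcal H,\eta)\le\log4+m\log\lceil h/\eta\rceil\le(2+4/q)\,\eta^{-q}.$$
So Assumptions 1–3 hold with the stated constants.

Every nonzero $f\in\mathcal H$ has $\|f\|^2\ge\beta^2/64$. It therefore suffices to show that, w.h.p., for every $\sigma>0$ some $f\in\mathcal H$ has $T_\sigma(f)>0$. There are four ranges.

1. For $\sigma\ge100s$, the constant $\beta/5$ works, by Lemma 9.

2. For $s\le\sigma\le100s$, apply Lemma 11 with $f_0=\frac18\mathbf 1_{\{0\}}$. By (13), $\mathbb ET_\sigma(f_0)=\beta^2(G_\sigma(1/8)-G_\sigma(0))\ge-3\beta^3$. So some $f\in\mathcal Q$ has $T_\sigma(f)\ge\beta^3$.

3. For $(\log n)^2/n\le\sigma\le s$, the constant $t_0$ works, by Lemma 10.

4. For $\sigma<(\log n)^2/n$, monotonicity in $\sigma$ and Lemma 10 give $n\hat G_\sigma(0)=O((\log n)^2)$. By (14), w.h.p. every cell contains an observation with $|\varepsilon_i|\le h$. Some $f\in\mathcal Q$ then interpolates $m$ observations, and $nT_\sigma(f)\ge m-O((\log n)^2)>0$. ∎

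### E. Proof of Theorem 5

Take $s=1/(400\sqrt{\log n})$, so that $\beta$ equals $n^{-1/(4+q)}$ up to logarithms.

Fix a smooth function $\chi$ with values in $[0,1]$, supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$. For a partition of $[0,1]$ into any number $m$ of equal cells, put $\chi_j(x)=\chi(mx-j+1)$. There is $c_0=c_0(\alpha)\in(0,1]$ such that $\sum_jw_j\chi_j$ satisfies the Hölder condition whenever $\max_j|w_j|\le(c_0/m)^{1/q}$. Choose $\Gamma$ as in Lemma 11.

Let $a=\beta(\log n)^{-C_2}$, with $C_2\ge1$ to be chosen, and let
$$\mathcal H_0=\{f\in\mathcal H:\|f\|\le a\}.$$
Approximation by a Taylor polynomial on intervals of length $l\le1$ gives $\|f\|_\infty\lesssim l^{-1/2}\|f\|+l^\alpha$ on $\mathcal H$. Hence $\|f\|_\infty\le s/100$ on $\mathcal H_0$. We show that, w.h.p., no element of $\mathcal H_0$ maximizes $T_\sigma$ for any $\sigma$. This proves the theorem.

**Step 1: $\sigma\ge100s$.** Since $a^{-q}=o(na^2)$, Hoeffding's inequality on an $a$-net gives $\sup_{\mathcal H_0}P_n|f|\le4a$ w.h.p. The function $\sigma^2k_\sigma'$ is $2$-Lipschitz. So Lemma 9 gives, for $f\in\mathcal H_0$,
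$$\sigma^2\,\frac{d}{dt}T_\sigma(f+t)\Big|_{t=0}\ge\frac{\beta s}2-8a>0 .$$
As $f+t\in\mathcal H$ for small $t>0$, the function $f$ is not a maximizer.

**Step 2: $s\le\sigma\le100s$.** Put $\gamma_\sigma=\beta\,(G^{(2)}+G^{(3)})'(0)$. By (13) and Taylor's formula, uniformly on $\mathcal H_0$,
$$\mathbb ET_\sigma(f)=\gamma_\sigma\int_0^1f+O(\beta a^2/s^2+1/n)=\gamma_\sigma\int_0^1f+o(\beta^3).\tag{16}$$

Apply (7) with $\phi=k_\sigma$, $\Lambda=1/s$, $U=1$, $\eta=a$ and $\delta=n^{-2}$, followed by the grid argument. W.h.p.,
$$\sup_{f\in\mathcal H_0}|T_\sigma(f)-\mathbb ET_\sigma(f)|\lesssim a^{1-q/2}\sqrt{\frac{\log n}{sn}}.$$
By (12), $\beta^{1-q/2}n^{-1/2}$ equals $\beta^3$ up to logarithms. The last bound is therefore $o(\beta^3)$ once $C_2$ is large enough. Thus
$$\sup_{\mathcal H_0}T_\sigma\le|\gamma_\sigma|a+o(\beta^3).$$
Now apply Lemma 11 to both constants $f_0=\pm a$ and use (16). This gives an $f\in\mathcal H$ with $T_\sigma(f)\ge|\gamma_\sigma|a+3\beta^3$, which beats every element of $\mathcal H_0$.

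**Step 3: $\sigma\le s$.** Put $\nu=n^{-1/(1+q)}$. Then $\nu^{-q}=n\nu$, and $\sqrt\nu=o(\beta)$ because $q<2$.

Apply Bernstein's inequality to the events $\{|\varepsilon-f(X)|\le w\}$, with $f$ in a $\nu$-net of $\mathcal H$ and $w\le3$ a multiple of $\nu$. Rounding $f$ and $w$ shows that, w.h.p., for all $f\in\mathcal H$ and $w>0$,
$$P_n\{|\varepsilon-f(X)|\le w\}\le Q+C\sqrt{Q\nu}+C\nu,\qquad Q=P\{|\varepsilon-f(X)|\le w+3\nu\}.\tag{17}$$
Here $C$ depends only on $\alpha$. Integrating the left side against $-k_\sigma'(w)\,dw$ gives $P_nk_\sigma(\varepsilon-f(X))$. Fix $f\in\mathcal H_0$.

*The range $\beta/L\le\sigma\le s$.* By (17) and Lemma 10,
$$P_nk_\sigma(\varepsilon-f(X))\le\int_0^1G_\sigma(f(x))\,dx+O(\sqrt\nu)\le\hat G_\sigma(t_0)-\beta/5+o(\beta).$$
So the constant $t_0$ beats $f$.

*The range $\nu\le\sigma\le\beta/L$.* For $w\le s/2$, the event defining $Q$ misses the third noise component, so $Q\le4(w+3\nu)$. The values $w>s/2$ contribute at most $k_\sigma(s/2)\le\nu$ to the integral. Hence
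$$P_nk_\sigma(\varepsilon-f(X))\le C_3\sigma,\tag{18}$$
where $C_3$ does not depend on $L$. Lemma 10 gives $\hat G_\sigma(t_0)\ge L\sigma/6$. So $t_0$ beats $f$ provided that $L>6C_3$.

*The range $\sigma<\nu$.* By (18) and monotonicity in $\sigma$, we have $P_nk_\sigma(\varepsilon-f(X))\le C_3\nu$. Partition $[0,1]$ into $m'=\lfloor(Ln)^{q/(1+q)}\rfloor$ equal cells, and put $h'=(c_0/m')^{1/q}=o(\beta)$. Consider the $m'$ boxes
$$(\text{middle half of a cell})\times[t_0-h',\,t_0+h'].$$
Each has probability at least $Lh'/m'\ge c_0^{1/q}/n$. Their occupancy indicators are negatively correlated. By Chebyshev's inequality, w.h.p. at least $c_1m'$ boxes contain an observation, where $c_1>0$ does not depend on $L$.

A function $t_0+\sum_jw_j\chi_j\in\mathcal H$ with $|w_j|\le h'$ interpolates one observation in each occupied box. At every scale, its empirical correntropy is at least
$$c_1m'/n\ge\tfrac12c_1L^{q/(1+q)}\nu.$$
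This exceeds $C_3\nu$ once $L$ is a large enough constant depending only on $\alpha$. Taking $B=L+2$ completes the proof. ∎

## References

[1] J. E. Chacón and J. Fernández Serrano. Mode-based estimation of the center of symmetry. arXiv:2406.08241, 2024.

[2] J. Fan, Y. Gu, and W.-X. Zhou. How do noise tails impact on deep ReLU networks? *Annals of Statistics*, 52, 2024.

[3] Y. Feng, X. Huang, L. Shi, Y. Yang, and J. A. K. Suykens. Learning with the maximum correntropy criterion induced losses for regression. *Journal of Machine Learning Research*, 16, 2015.

[4] Y. Feng, J. Fan, and J. A. K. Suykens. A statistical learning approach to modal regression. *Journal of Machine Learning Research*, 21, 2020.

[5] Y. Feng and Y. Ying. Learning with correntropy-induced losses for regression with mixture of symmetric stable noise. *Applied and Computational Harmonic Analysis*, 48, 2020.

[6] Y. Feng. New insights into learning with correntropy based regression. *Neural Computation*, 33, 2021. arXiv:2006.11390.

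[7] D. A. Freedman and P. Diaconis. On inconsistent M-estimators. *Annals of Statistics*, 10, 1982.

[8] Q. Han and J. A. Wellner. Convergence rates of least squares regression estimators with heavy-tailed errors. *Annals of Statistics*, 47, 2019.

[9] I. A. Ibragimov. On the composition of unimodal distributions. *Theory of Probability and Its Applications*, 1, 1956.

[10] W. Liu, P. P. Pokharel, and J. C. Príncipe. Correntropy: properties and applications in non-Gaussian signal processing. *IEEE Transactions on Signal Processing*, 55, 2007.

[11] I. J. Schoenberg. Metric spaces and positive definite functions. *Transactions of the American Mathematical Society*, 44, 1938.

[12] C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10, 1982.

[13] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
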